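# The Normalizer Network of NeuCLIP Forces a Modality Gap: A Sharp Threshold and a 60° Law

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuCLIP trains CLIP encoders jointly with a network that predicts the normalizers of the contrastive loss from $m$ unit-norm prototypes. The network is meant to follow the encoders, but under a shared objective the encoders can also follow the network. We determine what this does to the optimal embeddings when the embeddings are otherwise unconstrained. The network pulls each image away from its own caption, in two regimes where the original loss aligns them. (i) **In high dimension** $d$, with inverse temperature proportional to $d$, this gap appears if and only if $(\log m)/d$ is below an explicit threshold. For subexponential $m$ we find its size and direction. (ii) **At low temperature**, for every fixed $d\ge3$ and every fixed $m$, the angle between an image and its caption converges to 60°, and the optimal value is that of the original loss with one dimension fewer, up to a constant. In the first regime, a trainable scalar bias in the network removes the gap.

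## 1 Introduction

Contrastive Language-Image Pretraining (CLIP) (Radford et al., 2021) compares each image-text pair with many mismatched pairs. The comparison enters the loss through a normalizer, which is an average over the whole dataset. Early methods estimate it from large batches or by per-sample moving averages (Yuan et al., 2022).

NeuCLIP (Wei et al., 2026) learns it instead. Its **normalizer-prediction network (NPN)** replaces the dataset by $m$ trainable prototypes, and one objective trains both the NPN and the encoders. With an unrestricted predictor, this objective is equivalent to the global contrastive loss. With $m$ prototypes it is only an upper bound, which the encoders can lower by moving to where the NPN is accurate. We therefore ask: *which embeddings does the unified objective actually select?*

The answer is that the encoders open a gap between the modalities and use it to supply a bias term that the NPN lacks. We make three **contributions**:

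- We compute the optimal value in every dimension $d\ge 3$ up to a logarithmic error. In high dimension with subexponentially many prototypes, near-optimal solutions displace each image from its caption by an explicit multiple of a prototype (Theorem 1).
- We find the exact exponential number of prototypes at which the gap closes (Theorem 2).
- In fixed dimension, we prove that the limiting angle is 60°, whatever the number of prototypes (Theorem 3). This persists when the temperature is learned (Corollary 1).

## 2 Related Works

**Learned Normalizers.** AmorLIP (Sun et al., 2025) fits a normalizer network with a separate loss. NeuCLIP uses a single objective, each direction of which is an instance of the tractable unnormalized Barber–Agakov bound of Poole et al. (2019). Wei et al. (2026) analyze convergence to stationary points, but do not describe the solutions. Tschannen et al. (2020) show empirically that the choice of such a bound biases the representation. Andreas et al. (2015) bound the likelihood lost when a log-linear model is required to have a nearly constant normalizer. We study an analogous cost with both the features and the predictor free to move.

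**Minimizers of Contrastive Losses.** Wang and Isola (2020) describe the population loss through alignment and uniformity, and Gui et al. (2025) relate its low-temperature behavior to intrinsic dimension. Both use the exact normalizer.

**The Modality Gap.** The gap has been attributed to initialization and training (Liang et al., 2022), to heterogeneous conditional laws (Cai et al., 2026), and to ranking errors at low temperature (Mager et al., 2026). Two works on the sigmoid loss are closest to ours. Lee et al. (2024) introduced embeddings that differ only in the sign of one constant coordinate. Bangachev et al. (2025) observed that such a coordinate can be traded against the bias of that loss, and proved linear separation of the modalities for a class of zero-loss solutions. Our construction (6) uses this family. What is new is that the NPN selects a specific gap among *all* embeddings, with perfectly matched data and at global optimality.

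## 3 Preliminary

**Notations.** Throughout, $d\ge3$, $\tau$ is the temperature, $\beta=1/\tau$, and $x_+=\max(x,0)$. A positive pair of image and text embeddings is $(u,v)\in\mathbb S^{d-1}\times\mathbb S^{d-1}$. Its law $\pi$ is arbitrary, which models unconstrained encoders, and $(u',v')$ is an independent copy. For $x$ uniform on $\mathbb S^{k-1}$ and $\kappa\ge0$, let
$$\psi_k(\kappa)=\log\mathbb E\,e^{\kappa x_1},\qquad \phi_k(\kappa)=\kappa-\psi_k(\kappa).$$
The function $\phi_k$ is increasing, concave and 1-Lipschitz.

**Global Contrastive Loss.** With $\mathbb E'$ denoting expectation over the copy, define
$$g_1=\mathbb E' e^{\beta u\cdot(v'-v)},\qquad g_2=\mathbb E' e^{\beta v\cdot(u'-u)},\qquad I=-\tfrac12\,\mathbb E[\log g_1+\log g_2].\tag{1}$$
The global contrastive loss is $2\tau(\rho-I)$, where $\rho>0$ is a hyperparameter.

**Unified Objective.** The NPN has unit prototypes $W_{1,j},W_{2,j}$ for $j\le m$. It predicts $\log g_i$ by $-A_i$, where
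$$e^{-A_1}=\frac1m\sum_j e^{\beta u\cdot(W_{1,j}-v)},\qquad e^{-A_2}=\frac1m\sum_j e^{\beta v\cdot(W_{2,j}-u)}.\tag{2}$$
The NeuCLIP objective is $2\tau(\rho-J)$, where
$$S_i=A_i+1-e^{A_i}g_i,\qquad J=\tfrac12\,\mathbb E[S_1+S_2].\tag{3}$$
This is the population form, with the stabilizing constant $\varepsilon$ of Wei et al. set to zero. Appendix A.3 treats finite data and $\varepsilon>0$.

We have $S_i\le-\log g_i$, with equality when the prediction is exact, so $J\le I$. Let $J^*$ be the supremum of $J$ over $\pi$ and the prototypes. A configuration is **$\eta$-optimal** if $J\ge J^*-\eta$.

Let $w_1$ be the prototype $W_{1,j}$ nearest to $u$, and $w_2$ the prototype $W_{2,l}$ nearest to $v$, with ties broken by index. Then
$$0\le A_1-\beta u\cdot(v-w_1)\le\log m,\qquad 0\le A_2-\beta v\cdot(u-w_2)\le\log m.\tag{4}$$

**The Original Loss Aligns the Pairs.** The following is our baseline.

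**Proposition 1.** *(a) Taking $u=v$ uniform gives $I=\phi_d(\beta)$. For $\beta\ge1$, every $\pi$ satisfies*
$$I\le\phi_d(\beta)+\log(60\beta^2)-\tfrac1{36}\min(\beta,d)\,\mathbb E|u-v|^2.\tag{5}$$
*(b) For fixed $d$ and $\beta\to\infty$, we have $\sup I=\frac{d-1}2\log\beta+O(1)$. Laws within $O(1)$ of this supremum satisfy $\mathbb E|u-v|^2\to0$.*

## 4 Minimizers of the Unified Objective

We first show how a gap makes the NPN exact, and that this is nearly optimal. We then let the number of prototypes grow. Finally, we turn to low temperature.

### 4.1 A gap acts as a bias

Fix a unit vector $q$, and let $x$ be uniform on the unit sphere of $q^\perp$. Consider
$$u=\sqrt{1-h^2}\,x+hq,\qquad v=\sqrt{1-h^2}\,x-hq,\qquad W_{1,j}=q,\qquad W_{2,j}=-q.\tag{6}$$
Both the normalizers and their predictions are constant:
$$-\log g_i=\phi_{d-1}(\beta(1-h^2)),\qquad A_i=\beta(1-2h^2-h).$$
They agree exactly when
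$$F(h):=\psi_{d-1}(\beta(1-h^2))-\beta h(1+h)=0.\tag{7}$$
Since $F$ decreases on $[0,1]$ and $F(0)>0>F(1/2)$, it has a unique root $h_*\in(0,1/2)$. At this root, $J$ equals
$$V:=\phi_{d-1}(\beta(1-h_*^2)).$$
To compare an arbitrary configuration with (6), define
$$\operatorname{err}(h)=\mathbb E\big[\,|u-v-2hw_1|^2+|u-v+2hw_2|^2\,\big].$$

**Theorem 1.** *For all $d\ge3$, $\beta\ge1$ and $m\ge1$,*
$$V\le J^*\le V+6\log(m\beta)+23.$$
*There is an absolute constant $C$ such that every $\eta$-optimal configuration satisfies*
$$\operatorname{err}(h_*)\le C\Big(1+\frac d\beta\Big)^2\,\frac{1+\eta+\log(m\beta)}{d}.$$
*Moreover, $h_*\ge\frac{3\beta}{16(\beta+d)}$, and $h_*\to\frac12$ as $\beta/d\to\infty$.*

Suppose that $\beta/d$ is bounded below and $\log(m\beta)=o(d)$. Then all but a vanishing fraction of pairs in an optimal solution are at distance $2h_*+o(1)$.

The theorem also changes the interpretation of the prototypes. The vector $w_1$ is intended to summarize text embeddings. At the optimum it is the gap direction, and it points away from the caption: $v\cdot w_1\approx-h_*$.

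### 4.2 How many prototypes close the gap

By Laplace's method, $\psi_k(\kappa d)/d$ converges for $k\in\{d-2,d-1,d\}$, locally uniformly in $\kappa$, to
$$\Psi(\kappa)=\max_{|x|<1}\big\{\kappa x+\tfrac12\log(1-x^2)\big\}.$$
Put $\Phi(\kappa)=\kappa-\Psi(\kappa)$. For $b>0$, define $t_*\in(0,1)$ and $M_*$ by
$$\Psi(b(1-t_*^2))=b\,t_*(1-t_*),\qquad M_*=b\,t_*-\Psi(b).\tag{8}$$
Appendix C shows that $t_*$ exists and is unique, and that $M_*>0$.

**Theorem 2.** *Let $d\to\infty$ with $\beta/d\to b\in(0,\infty)$ and $(\log m)/d\to M\in[0,\infty)$. Consider any sequence of $o(d)$-optimal configurations.*

*(a) If $M\ge M_*$, then $J/d\to\Phi(b)$, $I/d\to\Phi(b)$ and $\mathbb E|u-v|\to0$.*

*(b) If $M<M_*$, then for some $c=c(b,M)>0$,*
$$\liminf\mathbb E|u-v|\ge c\qquad\text{and}\qquad\limsup I/d\le\Phi(b)-c.$$

By Proposition 1, $\Phi(b)$ is the best limit of $I/d$. Below the threshold, the embeddings selected by NeuCLIP are therefore strictly worse under the original loss. Expanding (8) gives $M_*\sim b^3/4$ as $b\to0$, and $M_*=\frac12\log b+O(1)$ as $b\to\infty$.

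### 4.3 The 60° law

In fixed dimension, the error in Theorem 1 has the same order as the optimal value, so a different argument is needed.

**Theorem 3.** *Fix $d\ge3$, $m\ge1$ and $\eta\ge0$, and let $\beta\to\infty$. Then*
$$J^*=\frac{d-2}{2}\log\beta+O(1).$$
*Every sequence of $\eta$-optimal configurations satisfies $\operatorname{err}(1/2)\to0$. In particular, the angle between $u$ and $v$ converges to 60° in probability.*

The geometric picture is as follows. An accurate NPN needs the three angles $\angle(w_1,u)$, $\angle(u,v)$ and $\angle(v,w_2)$ to agree in the limit. For the pairs to fill $d-2$ dimensions, these four points must lie on a great circle that is free to rotate while $w_1,w_2$ stay fixed. The only useful arrangement has antipodal prototypes, so three equal arcs add up to 180°. Appendix D gives the proof.

**Corollary 1.** *Fix $d\ge3$ and $m$, and minimize $2\tau(\rho-J)$ jointly over $\pi$, the prototypes and $\tau>0$. As $\rho\to\infty$, global minimizers satisfy $\operatorname{err}(1/2)\to0$ and $\tau=\Theta(e^{-2\rho/(d-2)})$.*

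## 5 Discussion

**Estimation Error Does Not Reveal the Effect.** The near-optimal configuration (6) with $h=h_*$ predicts every normalizer exactly, using one prototype. When $\beta\propto d$, it nevertheless loses $\Theta(d)$ in $I$. A small estimation error therefore does not show that the NPN has left the encoders undisturbed.

**A Remedy.** Add a trainable constant to each $A_i$. Let $u=v$ be uniform on the unit sphere of $q^\perp$, and let all prototypes equal $q$. The constant can then make the prediction exact, giving $J=\phi_{d-1}(\beta)$. Since $J\le I$ still holds, (5) yields conclusion (a) of Theorem 2 for every $M$, even with $m=1$.

**Scope.** Our results concern global near-minimizers with unconstrained embeddings. They do not describe training with periodic restarts. The error terms are too large to give a conclusion at the experimental sizes $d=512$ and $m=4096$. For $m>1$, different groups of pairs may use different gap directions, so the gap need not appear as a difference of means. For $0<M<M_*$ we prove that the gap is positive, but do not determine its size.

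## 6 Conclusion

We have studied how a compact normalizer network changes the embeddings it is trained with. In high dimension, NeuCLIP's objective opens a modality gap exactly when the number of prototypes is below an explicit exponential threshold. In fixed dimension, the gap tends to 60° as the temperature vanishes. The architecture of a jointly trained normalizer should therefore be treated as part of the loss.

## A Technical Details

We use the coordinates $z=(u+v)/2$ and $\delta=(u-v)/2$, as in Minty's (1962) parametrization of monotone sets. They satisfy $|z|^2+|\delta|^2=1$ and $u\cdot v=1-2|\delta|^2$. Writing $\Delta$ for the difference between two pairs, we have
$$\Delta u\cdot\Delta v=|\Delta z|^2-|\Delta\delta|^2\le|\Delta z|^2.\tag{9}$$

The derivative $\psi_k'$ is the Bessel ratio $I_{\nu+1}/I_\nu$ with $\nu=k/2-1$. For $\nu\ge0$, Amos (1974) shows that its value at $\kappa$ is at least $\kappa/(a+\sqrt{a^2+\kappa^2})$ with $a=\nu+1$, and at most the same expression with $a=\nu+\frac12$. Hence, for $k\in\{d-1,d\}$,
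$$\psi_k'(\kappa)\ge\frac{\kappa}{\kappa+d},\qquad \phi_k'(\kappa)\ge\frac{k-1}{2\kappa+k-1},\qquad \beta\phi_k'(\beta)\ge\frac{\min(\beta,d)}9.\tag{10}$$
In particular, $\phi_k(\kappa)\ge\frac{k-1}2\log\kappa-O_k(1)$.

### A.1 Two lemmas

For bounded measurable $f(u,v)\ge0$, let $\mathcal E(f)=\mathbb E\big[f(u,v)f(u',v')e^{-\beta|z-z'|^2/2}\big]$.

**Lemma 1.** *Let $\beta\ge1$.*

*(a) For any bounded functions $A_1,A_2$, the quantities $P_i=\mathbb E[e^{A_i}g_i]$ satisfy*
$$P_i\ge\mathcal E(e^{A_i/2}),\qquad \tfrac12(P_1+P_2)\ge\mathcal E(e^{(A_1+A_2)/4}).$$

*(b) For any unit vector $q$, with $r^2=|z|^2-(z\cdot q)^2$,*
$$\mathcal E(f)\ge\frac1{60\beta^2}\Big(\mathbb E\big[f\,e^{-\phi_{d-1}(\beta r^2)/2}\big]\Big)^2.$$
*The same bound holds with $\phi_d(\beta|z|^2)$ in place of $\phi_{d-1}(\beta r^2)$.*

*Proof.* (a) Average the integrand of $P_i$ with the one obtained by exchanging the two pairs. Their geometric mean is $\exp((A_i+A_i'-\beta\Delta u\cdot\Delta v)/2)$. The AM–GM inequality and (9) give the first claim, and another application of AM–GM gives the second.

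(b) The kernel $e^{\kappa x\cdot x'}$ on $\mathbb S^{k-1}$ is positive definite and has constant integral against the uniform law. The uniform law therefore minimizes its energy (cf. Wang and Isola, 2020). So any nonnegative measure $\mu$ of mass $a$ satisfies
$$\iint e^{-\kappa(1-x\cdot x')}\,d\mu\,d\mu\ge a^2e^{-\phi_k(\kappa)}.\tag{11}$$

Write $z=\zeta q+rx$, with $x$ a unit vector in $q^\perp$. Partition the pairs by $\lfloor\beta\zeta\rfloor$ and $\kappa=\lfloor\beta r^2\rfloor+1$ into at most $8\beta^2$ cells. Within a cell $B$,
$$\tfrac\beta2|\Delta z|^2=\tfrac\beta2(\Delta\zeta)^2+\tfrac\beta2(\Delta r)^2+\beta rr'(1-x\cdot x')\le1+\kappa(1-x\cdot x'),$$
and $\phi_{d-1}(\kappa)\le\phi_{d-1}(\beta r^2)+1$. By (11), the set $B\times B$ contributes at least $e^{-2}\big(\mathbb E[1_Bfe^{-\phi_{d-1}(\beta r^2)/2}]\big)^2$ to $\mathcal E(f)$. Sum over the cells, and use Cauchy–Schwarz and $8e^2<60$. For the last claim, repeat the argument with $z=rx$. ∎

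**Lemma 2.** *If $P\ge(\mathbb Ee^{X/2})^2/N$ with $N\ge1$, then $\lambda\,\mathbb EX_+-P\le\lambda\log N+\lambda^2$ for all $\lambda>0$.*

*Proof.* By Jensen's inequality,
$$\mathbb EX_+\le2\log(1+\mathbb Ee^{X/2})\le2\log(1+\sqrt{NP})\le\log N+2\sqrt P.$$
Now use $2\lambda\sqrt P-P\le\lambda^2$. ∎

### A.2 Proof of Proposition 1(a)

The first claim follows from (1). For (5), apply Lemma 1 with $A_i=-\log g_i$, so that $P_i=1$. Jensen's inequality gives $I\le\mathbb E\phi_d(\beta|z|^2)+\log(60\beta^2)$. By concavity, $\phi_d(\beta|z|^2)\le\phi_d(\beta)-\beta\phi_d'(\beta)|\delta|^2$. Now use (10). ∎

### A.3 Finite data and positive $\varepsilon$

The objective of Wei et al. (2026) uses $n$ pairs, omits the positive pair from $g_i$, and adds $\varepsilon$ to both $g_i$ and $e^{-A_i}$.

Each term averaged in $e^{A_i}g_i$ lies in $[0,e^{2\beta}]$. Omitting the positive pair therefore changes $J$ by at most $e^{2\beta}/n$. Since also $e^{-A_i}\ge e^{-2\beta}$, the derivative of $S_i$ in $\varepsilon$ is at most $2e^{4\beta}$ in absolute value.

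At $\varepsilon=0$, the finite objective evaluated on $n$ independent draws from $\pi$ is an unbiased estimate of $J$. Its maximum is thus at least $J^*$. It follows that the empirical law of any finite-data optimum is $\eta$-optimal, with $\eta=e^{2\beta}/n+4\varepsilon e^{4\beta}$.

## B Proof of Theorem 1

Construction (6) gives $J^*\ge V$. Write $\phi=\phi_{d-1}$.

**Step 1: The root.** With $\kappa=\beta(1-h_*^2)\in[3\beta/4,\beta]$, equation (7) reads $\psi_{d-1}(\kappa)/\kappa=h_*/(1-h_*)$. By (10), the left side is at least $\kappa/(2(\kappa+d))$, and it tends to 1 as $\kappa/d\to\infty$. This proves both claims about $h_*$. It also shows that $\gamma:=2h_*\beta\phi'(\beta)$ satisfies
$$\tfrac d{24}(1+d/\beta)^{-2}\le\gamma\le\beta.$$

**Step 2: An energy bound.** Take any configuration, and let $w_\pm=(w_1\pm w_2)/2$. Choose a unit vector $q$, depending only on $(w_1,w_2)$, with $w_+=|w_+|q$. Put
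$$\zeta=z\cdot q,\qquad h=\sqrt{|\delta|^2+\zeta^2},\qquad t=\tfrac12(u\cdot w_1+v\cdot w_2)=\zeta q\cdot w_++\delta\cdot w_-.$$
Since $|w_+|^2+|w_-|^2=1$, we have $t\le h$. Also $|z|^2-\zeta^2=1-h^2$.

Let $A=(A_1+A_2)/2$, $P=(P_1+P_2)/2$ and $X=A-\phi(\beta(1-h^2))$. Use Lemma 1(a), then Lemma 1(b) on each of the at most $m^2$ cells where $(w_1,w_2)$ is constant. Cauchy–Schwarz gives
$$P\ge(\mathbb Ee^{X/2})^2/(60m^2\beta^2).\tag{12}$$

**Step 3: A pointwise bound.** Since $u\cdot v=1-2h^2+2\zeta^2$, inequality (4) gives
$$X\ge F(h)+\beta D,\qquad D:=2\zeta^2+h-t\ge0.$$
On $[0,1]$ we have $-5\beta\le F'\le-\beta$. Hence
$$\beta(h_*-h)_+\le X_+,\qquad \beta D\le X_++5\beta(h-h_*)_+.\tag{13}$$
If $h\le h_*$, then $\phi(\beta(1-h^2))\le V+\beta(h_*^2-h^2)\le V+X_+$. If $h\ge h_*$, concavity gives $\phi(\beta(1-h^2))\le V-\gamma(h-h_*)$. In both cases,
$$A\le V+2X_+-\gamma(h-h_*)_+.$$
Now $J=\mathbb EA+1-P$. By (12) and Lemma 2 with $\lambda=3$,
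$$J+\mathbb EX_++\gamma\,\mathbb E(h-h_*)_+\le V+1+3\,\mathbb EX_+-P\le V+6\log(m\beta)+23.\tag{14}$$
This proves the upper bound on $J^*$.

**Step 4: Stability.** Let $J\ge V-\eta$ and $R=\eta+6\log(m\beta)+23$. By (13) and (14), we have $\mathbb E|h-h_*|\le R/\gamma$ and $\mathbb ED\le5R/\gamma$. Next,
$$\delta-hw_1=(\delta-hw_-)+(\zeta q-hw_+)-\zeta q,$$
$$|\delta-hw_-|^2+|\zeta q-hw_+|^2=2h(h-t).$$
Thus $|\delta-hw_1|^2\le6D$, and so $|\delta-h_*w_1|^2\le12D+2|h-h_*|$. The same bound holds for $|\delta+h_*w_2|^2$. Therefore $\operatorname{err}(h_*)\le496R/\gamma$, and Step 1 completes the proof. ∎

## C Proof of Theorem 2

Let $G(t)=b(1-t)-\Phi(b(1-t^2))$ on $[-1,1]$. The first equation in (8) says that $G(t_*)=0$. Since $\Phi$ is concave and strictly increasing, $G$ is strictly convex. Also $G(0)>0$, $G(1)=0$ and $G'(1)=b>0$.

So $t_*$ exists and is unique, and $G<0$ on $(t_*,1)$. For some $c_0>0$, we have $G(t)\ge c_0(t_*-t)$ whenever $t\le t_*$. Finally,
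$$M_*=\Phi(b)-b(1-t_*)=\Phi(b)-\Phi(b(1-t_*^2))>0.$$

We first bound the value of nearly aligned embeddings, and then give a construction.

**Lemma 3.** *Uniformly over configurations, $J/d\le M+b(1-t_*)+C_b\,\mathbb E|\delta|+o(1)$, where $C_b$ depends only on $b$.*

*Proof.* Let $t_j=u\cdot W_{1,j}$ and $p_j=e^{\beta t_j}/\sum_le^{\beta t_l}$. For every $j$,
$$e^{A_1}=m\,p_j\,e^{\beta(u\cdot v-t_j)}.\tag{15}$$
Define
$$X_j=\beta(u\cdot v-t_j)-\phi_{d-1}\big(\beta(|z|^2-(z\cdot W_{1,j})^2)\big).$$
Since $\sum_j\sqrt{p_jp_j'}\le1$, Lemma 1, (15) and Cauchy–Schwarz give
$$P_1\ge\sum_j\mathcal E\big(\sqrt{p_j}\,e^{A_1/2}\big)\ge\frac{m}{60\beta^2}\sum_j\big(\mathbb E[p_je^{X_j/2}]\big)^2\ge\frac1{60\beta^2}\Big(\mathbb E\sum_jp_je^{X_j/2}\Big)^2.\tag{16}$$

Next, $u\cdot v\ge1-2|\delta|$ and $(z\cdot W_{1,j})^2\ge t_j^2-2|\delta|$. Hence $X_j\ge d\,G(t_j)-4\beta|\delta|-o(d)$. With $\lambda=\beta/(c_0d)=O(1)$, equation (15) now yields
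$$A_1\le\log m+\beta(1-t_j)\le\log m+\beta(1-t_*)+\lambda(X_j)_++4\lambda\beta|\delta|+o(d).$$
Given $(u,v)$, draw $j$ with probability $p_j$, and take expectations. By (16) and Lemma 2, $\lambda\,\mathbb E(X_j)_+-P_1=O(\log\beta)$ is an upper bound on the remaining terms. This proves the claim for $\mathbb ES_1$. The proof for $\mathbb ES_2$ is symmetric. ∎

**Lemma 4.** *Let $0\le h<t<1$, $0\le M'\le M$ and $a=b(1-2h^2-t)$. Suppose that*
$$a<\Phi(b(1-t^2))\qquad\text{and}\qquad M'+a<\Phi(b)-3bh^2/t.$$
*Then $\liminf J^*/d\ge M'+a$.*

*Proof.* Let $k=\min(m,\lceil e^{M'd}\rceil)$ and $H=\log k+\beta(1-2h^2-t)$, so that $H/d\to M'+a$. Fix a unit vector $q$. Draw $c_1,\dots,c_k$ independently and uniformly from the sphere of radius $\sqrt{t^2-h^2}$ in $q^\perp$.

Use the unit prototypes $(c_j+hq)/t$ in the first network and $(c_j-hq)/t$ in the second. Repeat each one $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$ times, so that its total weight in (2) lies in $[1/(2k),2/k]$.

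To draw a pair, choose $j\le k$ uniformly, and choose $x$ uniformly on the unit sphere of $\{q,c_j\}^\perp$. Set $z=c_j+\sqrt{1-t^2}\,x$ and $\delta=hq$. Expectations below include the choice of the centers.

For two pairs with different indices, $z$ and $z'$ are independent and uniform on the sphere of radius $\sqrt{1-h^2}$ in $q^\perp$. Separating equal from different indices gives, for large $d$,
$$\mathbb Eg_1\le k^{-1}e^{-\phi_{d-2}(\beta(1-t^2))}+e^{-\phi_{d-1}(\beta)+\beta h^2}\le2e^{-H}.$$

The image $u$ has inner product $t$ with its own prototype, so $e^{-A_1}\ge e^{-H}/2$. Its inner product with any other prototype is $(z\cdot c_l+h^2)/t$, where $c_l$ is independent of $z$ and $|z||c_l|\le t$. Hence
$$\mathbb Ee^{-A_1}\le2e^{-H}+e^{-\phi_{d-1}(\beta)+3\beta h^2/t}\le3e^{-H}.$$
Thus $\mathbb EA_1\ge H-\log3$ by Jensen's inequality, and $\mathbb E[e^{A_1}g_1]\le4$. The same holds in the other direction, so some choice of centers has $J\ge H-5$. ∎

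*Proof of Theorem 2.* (a) Apply Lemma 4 with $h=0$, $M'=M_*$ and $t\in(t_*,1)$. Its conditions hold because $G(t)<0$ and $a<b(1-t_*)$. Letting $t\downarrow t_*$ gives $\liminf J^*/d\ge\Phi(b)$. All claims now follow from $J\le I$ and (5).

(b) For $0<t<t_*$, choose $a$ with
$$b(1-t_*)=\Phi(b(1-t_*^2))<a<\Phi(b(1-t^2))<b(1-t).$$
Define $h>0$ by $a=b(1-2h^2-t)$. As $t\uparrow t_*$, we have $h\to0$ and $M+a\to\Phi(b)-(M_*-M)$. So Lemma 4 applies with $M'=M$ for some $t$ close to $t_*$, and it gives
$$\liminf J^*/d\ge M+a>M+b(1-t_*).$$
By Lemma 3, $\liminf\mathbb E|\delta|$ is at least a positive constant depending only on $b$ and $M$. Inequality (5) then gives the bound on $I$. ∎

## D Low-Temperature Analysis

In this appendix $\beta$ is large, and constants may depend on $d$, $m$ and $\eta$. Put
$$s=u\cdot v,\qquad\sigma=\sqrt{1-s^2},\qquad Y_i=-\log g_i,\qquad N_\beta=\beta^{(d-2)/2},\qquad\omega=3d\,\tau\log\beta.$$

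A **code** is a finite set of pairs with $u_i\cdot(v_i-v_j)\ge\tau$ for all $i\ne j$. It is **symmetric** if also $v_i\cdot(u_i-u_j)\ge\tau$ for all $i\ne j$. Adding the inequalities for $(i,j)$ and $(j,i)$ shows that, in any code,
$$2\tau\le\Delta u\cdot\Delta v\le|\Delta z|^2,\qquad |\Delta u|^2+|\Delta v|^2\le4|\Delta z|^2.\tag{17}$$

Our first lemma is the standard deletion argument. It turns bounds on codes into bounds on probability.

**Lemma 5.** *If $Y_1\ge y$ on a Borel set $B$ whose largest code has size $N$, then $\pi(B)\le8Ne^{1-y}$. The same holds for symmetric codes if $Y_1,Y_2\ge y$ on $B$.*

*Proof.* Assume $\pi(B)>0$. For $(u,v)\in B$, Markov's inequality bounds the probability of $u\cdot(v-v')<\tau$ by $e^{1-y}$. So two independent draws from $\pi(\cdot\mid B)$ violate one of the at most four required inequalities with probability $p\le4e^{1-y}/\pi(B)$.

Take $2N$ draws, and delete one from each conflicting couple. What remains is a code of expected size at least $2N-2N^2p$. This is at most $N$, so $p\ge1/(2N)$. ∎

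**Lemma 6.** *Let $0<r\le1$.*

*(a) Every code has size at most $C\beta^{(d-1)/2}$. A code in $\{\sigma\ge r\}$ has size at most $CN_\beta/r$.*

*(b) A code in $\{s<0,\ \sigma<r\}$ has size at most $C(1+r\sqrt\beta)^{d-1}$.*

*(c) A code in $\{\sigma\le r,\ |s-u\cdot w_1|\le\omega\}$ has size at most $C(r^{d-2}N_\beta+\log^d\beta)$.*

*Proof.* Let $T_i=\{\lambda u_i+\mu v_i+\xi:\ \lambda,\mu\in[1,2],\ |\xi|\le\sqrt\tau\}$. For $x\in T_i$ and $j\ne i$,
$$x\cdot(v_i-v_j)\ge\tau+\tfrac12|\Delta v|^2-\sqrt\tau\,|\Delta v|>0.$$
So the sets $T_i$ are disjoint. Each is the $\sqrt\tau$-neighborhood of a parallelogram with unit sides and area $\sigma_i$. Its volume is therefore at least $c(\sigma_i+\sqrt\tau)/N_\beta$. All these sets lie in a fixed ball, which proves (a).

In (b), we have $u_1\cdot v_j\le u_1\cdot v_1$ for all $j$. So all $u_j$ and $v_j$ are within $Cr$ of the line $\mathbb Ru_1$. The sets $T_j$ then lie in a cylinder of volume $C(r+\sqrt\tau)^{d-1}$, which proves (b).

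In (c), consider pairs with $\sigma\le\ell$, where $\ell\ge\sqrt\omega$. They satisfy $1-(u\cdot w_1)^2\le3\ell^2$, so $u$ and $v$ are within $3\ell$ of the line $\mathbb Rw_1$. Their sets $T_i$ lie in $m$ cylinders of total volume $C\ell^{d-1}$. Hence at most $C\ell^{d-2}N_\beta$ pairs have $\ell/2<\sigma\le\ell$, and at most $C(\omega\beta)^{(d-1)/2}$ have $\sigma\le\sqrt\omega$. Sum over those $\ell\in\{r,r/2,\dots\}$ that are at least $\sqrt\omega$, using $d\ge3$. ∎

The next lemma uses both directions of the loss.

**Lemma 7.** *Let $u_0\ne\pm v_0$, and let $U$ be a sufficiently small open neighborhood of $(u_0,v_0)$, independent of $\beta$.*

*(a) For any $\bar z$ and $r>0$, a symmetric code in $U\cap\{|z-\bar z|<r\}$ has size at most $C(1+r\sqrt\beta)^{d-2}$.*

*(b) Suppose that $u_0,v_0,\bar w$ are linearly independent, and that $w\to\bar w$ as $\beta\to\infty$. Then a symmetric code in $U\cap\{|s-u\cdot w|\le\omega\}$ has size $O(\beta^{-1/6}N_\beta)$. Here $U$ and the constant may depend on $u_0,v_0,\bar w$.*

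*Proof.* Take two pairs $i,j$ of a symmetric code. The numbers $u_i\cdot\Delta v$ and $u_j\cdot\Delta v$ have opposite signs and differ by $\Delta u\cdot\Delta v$. The same is true of $v_i\cdot\Delta u$ and $v_j\cdot\Delta u$. Also $|u_i\cdot\Delta u|=|\Delta u|^2/2$, and likewise for $v$. By (17),
$$|u_i\cdot\Delta u|,\ \ |u_i\cdot\Delta v|,\ \ |v_i\cdot\Delta u|,\ \ |v_i\cdot\Delta v|\ \le\ 2|\Delta z|^2.\tag{18}$$

Let $Q$ be the orthogonal projection onto $\{u_0,v_0\}^\perp$, which has dimension $d-2$. By (18), both $|u_0\cdot\Delta z|$ and $|v_0\cdot\Delta z|$ are $O(\operatorname{diam}U)\,|\Delta z|$. So for small $U$,
$$|Q\Delta z|\ge|\Delta z|/2\ge\sqrt{\tau/2}.\tag{19}$$
Packing the points $Qz$ proves (a).

For (b), let $\ell=c_1\tau^{1/3}$, with $c_1$ chosen below. Partition the code according to $Qz$ into $O(\ell^{-(d-2)})$ cubes of diameter $\ell$. Within a cube, (17) and (19) give $|\Delta z|\le2\ell$ and $|\Delta v|\le4\ell$.

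Fix a pair $(u_1,v_1)$ in the cube, and take differences from it. By (18),
$$\Delta s=u_1\cdot\Delta v+v_1\cdot\Delta u+\Delta u\cdot\Delta v=O(\ell^2).$$
Since $\omega\le\ell^2$ for large $\beta$, this gives $w\cdot\Delta u=O(\ell^2)$. Thus $\Delta u$ has inner product $O(\ell^2)$ with each of $u_1,v_1,w$. For small $U$, the Gram determinant of these three vectors is bounded below.

Let $\Pi$ be the orthogonal projection onto their span. By the triangle inequality, any two pairs in the cube satisfy $|\Pi\Delta u|\le C_1\ell^2$, with $C_1$ independent of $c_1$. Choose $c_1$ so that $4C_1\ell^3\le\tau$. Then
$$|\Pi^\perp\Delta z|^2\ge\Pi^\perp\Delta u\cdot\Pi^\perp\Delta v\ge2\tau-4C_1\ell^3\ge\tau.$$
By packing in dimension $d-3$, the cube contains $O((\ell\sqrt\beta)^{d-3})$ pairs. The total is $O(\ell^{-1}\beta^{(d-3)/2})=O(\beta^{-1/6}N_\beta)$. ∎

*Proof of Theorem 3.*

**Step 1: The value.** Lemmas 5 and 6(a), applied in each direction, give
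$$\pi(Y_i\ge y)\le C\beta^{(d-1)/2}e^{-y}.\tag{20}$$
So the event $Y_i>d\log\beta$ has probability $o(1)$ and contributes $o(1)$ to $\mathbb EY_i$.

Let $\Gamma_i=\{S_i\ge0,\ Y_i\le d\log\beta\}$. On $\Gamma_i$ we have $e^{A_i-Y_i}\le A_i+1\le2e^{A_i/2}$, and hence $-1<A_i\le2d\log\beta+2$. By (4),
$$|s-u\cdot w_1|\le\omega\ \text{ on }\Gamma_1,\qquad |s-v\cdot w_2|\le\omega\ \text{ on }\Gamma_2.\tag{21}$$
Lemma 5 and Lemma 6(c) with $r=1$ now give $\pi(\Gamma_i\cap\{Y_i\ge y\})\le CN_\beta e^{-y}$. Since $S_i\le Y_i$, it follows that
$$\mathbb E(S_i-\log N_\beta)_+\le C.\tag{22}$$
Thus $J^*\le\log N_\beta+C$. Conversely, (6) and (10) give $J^*\ge V\ge\phi_{d-1}(3\beta/4)\ge\log N_\beta-C$.

**Step 2: Passing to the limit.** For an $\eta$-optimal configuration, (22) and the lower bound imply $\mathbb E(\log N_\beta-S_i)_+\le C$. Fix $K>0$. Outside a set of probability $C/K+o(1)$, a pair lies in $\Gamma_1\cap\Gamma_2$ and has $Y_1,Y_2\ge\log N_\beta-K$.

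Let $j,l$ be the indices of $w_1,w_2$. From any subsequence, extract a further one along which all prototypes converge and the law of $(u,v,j,l)$ converges weakly. Fix a value of $(j,l)$. Let $\bar\pi$ be the corresponding part of the limit law, and let $\bar w_1,\bar w_2$ be the limit prototypes. By (21),
$$s=u\cdot\bar w_1=v\cdot\bar w_2\qquad\bar\pi\text{-almost everywhere}.\tag{23}$$

For an open set $U$, let $N(U)$ be the largest size of a symmetric code in $U\cap\Gamma_1\cap\Gamma_2$ whose pairs all have indices $(j,l)$. Lemma 5 and the portmanteau theorem give
$$\bar\pi(U)\le C/K+8e^{K+1}\limsup N(U)/N_\beta\qquad\text{for every }K.$$
A set is therefore $\bar\pi$-null if it has open neighborhoods $U$ with $\limsup N(U)/N_\beta$ arbitrarily small. Using countable covers, we find that the following sets are null:

1. The set $\{u=\pm v\}$, by Lemma 6(c) with $r\to0$.
2. Each set $\{u\ne\pm v,\ z=\bar z\}$, by Lemma 7(a) with $r\to0$.
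3. The set where $u,v,\bar w_1$ or $u,v,\bar w_2$ are linearly independent, by Lemma 7(b) and its mirror image.

In particular, $z$ has no atoms under $\bar\pi$.

**Step 3: The angle.** Almost everywhere, the unit vectors $\bar w_1,\bar w_2$ lie in the plane spanned by $u$ and $v$. By (23),
$$\bar w_1\in\{v,\ 2su-v\},\qquad\bar w_2\in\{u,\ 2sv-u\}.$$
If $\bar w_1=v$, then $s=\bar w_1\cdot\bar w_2$ and $u\in\{\bar w_2,\ 2s\bar w_1-\bar w_2\}$. This allows only finitely many values of $z$, so this case is null. The case $\bar w_2=u$ is null for the same reason.

In the remaining case,
$$\bar w_1\cdot\bar w_2=4s^3-3s,\qquad\bar w_1+\bar w_2=2(2s-1)z.$$
The first equation allows at most three values of $s$. For each value other than $1/2$, the second equation determines $z$, so that value is null too.

Therefore $s=1/2$ and $u-v=\bar w_1=-\bar w_2$ almost everywhere. This holds for every $(j,l)$, so $\operatorname{err}(1/2)\to0$ along the extracted subsequence. Since the first subsequence was arbitrary, the whole sequence converges. ∎

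*Proof of Proposition 1(b).* By (20), $\mathbb E(Y_i-\frac{d-1}2\log\beta)_+\le C$. Together with $\sup I\ge\phi_d(\beta)$ and (10), this gives the value.

As in Step 2, a near-optimal law has $Y_1\ge\frac{d-1}2\log\beta-K$ outside a set of probability $C/K$. Lemmas 5 and 6(a,b) then give
$$\pi(\sigma\ge r\ \text{ or }\ s<0)\le C/K+Ce^Kr^{d-1}+o(1).$$
Given any tolerance, choose $K$ large and then $r$ small. This shows that $s\to1$ in probability. ∎

*Proof of Corollary 1.* Write $\beta=x\,e^{2\rho/(d-2)}$. For large $\beta$, Theorem 3 gives
$$2\tau(\rho-J^*)=-e^{-2\rho/(d-2)}\;\frac{(d-2)\log x+O(1)}{x}.$$
A large fixed $x$ makes the fraction at least a constant $c>0$. So a global minimizer has negative objective, and $\rho<J\le I\le2\beta$. Hence $\beta\to\infty$, and the display applies to the minimizer.

Its fraction must also be at least $c$, which confines $x$ to a compact subset of $(0,\infty)$. Finally, a joint minimizer is optimal at its own temperature, so Theorem 3 gives $\operatorname{err}(1/2)\to0$. ∎
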